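# Optimal Rate Exponents for Functionals with Arbitrary Generalized Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative of a functional of a density can be any Schwartz distribution. This paper finds the best exponent $\gamma$ in the rate $n^{-\gamma}$ at which such a functional can be estimated. Rates are uniform over a Hölder ball of order $s$ of periodic densities bounded away from zero, and over stationary sequences with $\beta$-mixing coefficients at most $Bk^{-\delta}$, $\delta>1$.

Let $Q(y)$ be the order of the derivative measured in $L^{1/(1-y)}$, and let $\kappa=1+1/\delta$. The exponent is the root of $Q(\kappa\gamma)=s(1-2\gamma)$, capped at $1/2$. This holds for all affine functionals of order $m<s$. It holds for all functionals of order $m$ with a uniform quadratic remainder when $s\ge 2m+\kappa d/2$, where $d$ is the dimension, and this threshold is sharp. One estimator, using no bandwidth and no knowledge of $\delta$, attains every smaller exponent.

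For independent data and an affine functional with regular scaling and $Q(1/2)>0$, the kernel plug-in can have the optimal exponent only if $Q$ is affine on $[0,1/2]$. For smooth nondegenerate integrals $\int\Psi(f)\,d\nu$ against an arbitrary probability measure, and $\delta>4$, the exponent is found for every $s>0$.

**Keywords:** Delta Method, Generalized Functions, Minimax Rate, Dependent Data, Multifractal Spectrum, Rényi Dimension.

## 1. Introduction

The appeal of the delta method is that one calculation, that of the derivative, tells us how well a functional can be estimated. Aït-Sahalia [1994] carried this idea to functionals that converge more slowly than root-$n$, by letting the derivative be a generalized function. His derivatives lie on a ladder made of ordinary functions, Dirac masses and derivatives of Dirac masses. He draws three conclusions: the rung determines the rate, the kernel plug-in attains the optimal rate, and serial dependence drops out of the limit above the first rung.

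Most generalized functions are not on this ladder. The average of a regression function under a counterfactual covariate distribution is a simple case, since that distribution can be any measure. One would like to know, for an arbitrary derivative, what the best rate is, whether kernels attain it, and when dependence changes it.

Parts of the answer are available for independent data. Stone [1980], Goldstein and Messer [1992] and Donoho and Low [1992] treat pointwise and homogeneous functionals. Chen and Gao [2025] treat integrals over submanifolds. Donoho and Liu [1991] and Polyanskiy and Wu [2019] reduce every affine problem to a modulus of continuity, which remains to be evaluated. For dependent data, Robinson [1983] and Chen, Liao and Sun [2014] give conditions under which the independent-data limit persists. Deb and Mukherjee [2024] study how mixing affects empirical process bounds.

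The main contribution of this paper is one equation for the optimal exponent. It covers arbitrary derivatives, nonlinear functionals above a sharp smoothness threshold, and polynomially mixing data. The unsmoothness of a derivative has to be described by a convex function, its multifractal spectrum, and the exponent is read where this function crosses a line. For independent data and affine functionals, the equation evaluates the Donoho–Liu modulus by an argument of interpolation type. The other cases are outside that theory.

Each of the three conclusions changes. The rate depends on the spectrum at a point that moves with the smoothness of the density and with the mixing rate. The kernel plug-in replaces the spectrum by a chord, and so loses a power of $n$ when the spectrum is curved. Finally, dependence slows the optimal rate of an irregular functional when the derivative is spatially concentrated, and has no effect on the exponent when the derivative is evenly spread.

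Section 2 states the rate equation and Section 3 constructs the estimator. Section 4 treats the kernel plug-in, and integrated functionals at all levels of smoothness. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2. The Optimal Exponent for a Generalized Derivative

### 2.1 Assumptions

The observations $X_1,\dots,X_n$ take values in the torus $[0,1)^d$ and have marginal density $f$.

**Assumption A1:** The sequence is strictly stationary, with $\beta$-mixing coefficients $\beta_k\le Bk^{-\delta}$ for $k\ge1$, where $B>0$ and $\delta>1$. The value $\delta=\infty$ denotes independence. Put $\kappa=1+1/\delta$.

Fix an orthonormal basis $\{1\}\cup\{\psi_{jk}\}$ of periodized Daubechies wavelets with regularity greater than $s+1$. Here $j\ge0$ and $1\le k\le(2^d-1)2^{jd}$. Write $f_{jk}=\int f\psi_{jk}$.

**Assumption A2:** For given $s>0$, $L>0$ and $0<b<1$, the density belongs to
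$$\mathcal F=\Big\{f:\ \textstyle\int f=1,\ f\ge b,\ |f_{jk}|\le a_j\equiv L2^{-j(s+d/2)}\ \text{for all } j,k\Big\}.$$

This is the usual wavelet description of a Hölder–Zygmund ball of order $s$.

Call $\gamma$ *attainable* for a functional $\Phi$ if some sequence of estimators satisfies
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup P\big(|\hat\Phi_n-\Phi[f]|>Cn^{-\gamma}\big)=0,$$
where the supremum is over all processes satisfying A1–A2. The *optimal exponent* $\gamma^*$ is the supremum of the attainable $\gamma\in[0,1/2]$.

### 2.2 Functional Differentiation

For $m\ge0$ and $h$ with mean zero, let
$$\|h\|_m=\sum_j2^{j(m+d/2)}\max_k|h_{jk}|.$$
Up to a constant, this norm dominates the supremum norms, and hence the $L^2$ norms, of the derivatives of $h$ up to order $m$.

**Assumption A3(m):** $0\le m<s$, and there are linear forms $\varphi[f]$ and a constant $C$ such that, for all $f,g\in\mathcal F$ and all $h$ with $\|h\|_m<\infty$,
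$$|\langle\varphi[f],h\rangle|\le C\|h\|_m,\qquad \big|\Phi[g]-\Phi[f]-\langle\varphi[f],g-f\rangle\big|\le C\|g-f\|_m^2 .$$

The derivative $\varphi[f]$ is a generalized function, defined up to an additive constant. Nothing is assumed about its form, and its singularities may move with $f$. The functional is *affine* if the remainder is zero.

### 2.3 The Spectrum of a Generalized Function

Let $\Delta_j$ be the Littlewood–Paley operators. That is, $\Delta_j$ multiplies the Fourier coefficient at $\xi$ by $\chi(\xi/2^j)$, where $\chi\ge0$ is smooth, radial and supported in $1/2\le|\xi|\le2$, and $\sum_{j\ge0}\chi(\xi/2^j)=1$ for $|\xi|\ge1$. For $0\le y<1$, put $p(y)=1/(1-y)$ and define the *spectrum* of the derivative by
$$Q(y)=\limsup_{j\to\infty}\ \frac1j\log_2\ \sup_{f\in\mathcal F}\|\Delta_j\varphi[f]\|_{p(y)} .$$

Thus $Q(y)$ is the infimum of the $q$ for which the derivatives are bounded in the Besov space $B^{-q}_{p(y),\infty}$. When $Q(y)$ is positive, it is also the exponent at which the $L^{p(y)}$ norm of the kernel-smoothed derivative grows as the bandwidth shrinks (Triebel [2006]). Up to a change of variables, $Q$ is the scaling function of multifractal analysis (Frisch and Parisi [1985], Jaffard [2000]).

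By the Hölder and Bernstein inequalities, $Q$ is either identically $-\infty$, or convex and nondecreasing with slope at most $d$. Under A3, $Q(0)\le m$. A Dirac derivative of order $q$ has $Q(y)=q+dy$, so the Dirac ladder consists of lines of the largest possible slope.

### 2.4 The Rate Equation

Define $\gamma_Q=1/2$ if $Q(\kappa/2)\le0$. Otherwise let $\gamma_Q$ be the unique root in $(0,1/2)$ of
$$Q(\kappa\gamma)=s(1-2\gamma). \tag{1}$$

**Theorem 1:** *Assume A1, A2 and A3(m).*

*(i) If $\Phi$ is affine, or if $s\ge2m+\kappa d/2$, then $\gamma^*=\gamma_Q$. The same holds whenever $\gamma_Q<\bar\gamma\equiv2(s-m)/(2s+\kappa d)$. In these cases the estimator of Section 3 attains every $\gamma<\gamma_Q$.*

*(ii) If $\Phi$ is affine and not constant, the worst-case root mean squared error of that estimator is $O(n^{-\gamma})$ for every $\gamma<\gamma_Q$. For all large $n$, it is within a factor $C(\log n)^2$ of the minimax value.*

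*(iii) For every $s$ with $m<s<2m+\kappa d/2$, there is a quadratic functional satisfying A3(m) with $\gamma^*<\gamma_Q$.*

The condition $s\ge2m+\kappa d/2$ is the familiar requirement that $f$ be estimable in $\|\cdot\|_m$ with exponent at least $1/4$. By (iii), it is exactly the condition under which (1) holds for all functionals.

**Corollary:** *Suppose that $\delta<\infty$ and that (i) applies. Let $\gamma_\infty$ be the optimal exponent for independent data.*

*(a) If $\gamma_\infty<1/2$, then $\gamma^*=\gamma_\infty$ if and only if $Q$ is constant on $[0,\kappa\gamma_\infty]$.*

*(b) If $\gamma_\infty=1/2$, then $\gamma^*=\gamma_\infty$ if and only if $Q(\kappa/2)\le0$.*

Indeed, in case (a), equality means $Q(\kappa\gamma_\infty)=Q(\gamma_\infty)$. A convex nondecreasing function that is constant on an interval is also constant to its left. Case (b) is the definition of $\gamma_Q$.

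These statements are uniform over A1. They do not conflict with limit theorems for a fixed process whose joint densities are suitably bounded.

## 3. An Estimator Without a Bandwidth

Write $[x]_\tau$ for the projection of $x$ onto $[-\tau,\tau]$. The estimator is a one-step correction in which the derivative is split into pieces of comparable size and scale.

**Pilot.** Let $G=\lceil16\log n\rceil$. Cut the first third of the sample into $2G$ equal blocks and keep the odd ones. For $2^{jd}\le n$, estimate $f_{jk}$ by the median of the $G$ block averages of $\psi_{jk}$, projected onto $[-a_j,a_j]$. Estimate the other wavelet coefficients by zero. Let $\tilde f$ be the point nearest to the result, in $\|\cdot\|_m$, in a fixed finite $n^{-1}$-net of $\mathcal F$.

**Cells.** Let $\varphi_{jk}=\langle\varphi[\tilde f],\psi_{jk}\rangle$. At each level $j$, rank these coefficients by decreasing modulus. For $N=1,2,4,\dots$, the cell $c=(j,N)$ contains the indices with ranks $N,\dots,2N-1$. Put
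$$\varphi_c=\sum_{k\in c}\varphi_{jk}\psi_{jk},\qquad \tau_c=a_j\sum_{k\in c}|\varphi_{jk}|.$$
By A2, $|\int\varphi_cf|\le\tau_c$. By A3, $\sum_c\tau_c<\infty$.

**Correction.** With $\mathbb P_n$ denoting the average over the last third of the sample, set
$$\hat\Phi_n=\Phi[\tilde f]+\sum_c\Big\{[\mathbb P_n\varphi_c]_{\tau_c}-\int\varphi_c\tilde f\Big\}. \tag{2}$$

The error in each cell is bounded both by its sampling error and by $2\tau_c$. The choice between variance and bias is therefore made cell by cell, at whatever noise level the dependence produces. The estimator uses $\mathcal F$, $m$, $\Phi$ and $\varphi$, but not $B$, $\delta$ or $Q$. For affine $\Phi$ the pilot cancels from (2).

## 4. Further Rates of Convergence

### 4.1 The Kernel Plug-in

Let $K$ be an even Schwartz function with integral one. Let $\hat f_h$ be the periodized kernel density estimator with nonrandom bandwidth $h\le1$. Say that an affine functional has *regular scaling* if the upper limits defining $q_0=Q(0)$ and $q_1=Q(1/2)$ are limits.

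**Theorem 2:** *Assume independent data, A2 and A3(m). Let $\Phi$ be affine with regular scaling and $q_1>0$. Put*
$$\gamma_K=\frac{s-q_0}{2(s-q_0+q_1)}.$$
*Then*
$$\inf_h\ \sup_{f\in\mathcal F}\ \big\{E(\Phi[\hat f_h]-\Phi[f])^2\big\}^{1/2}\ \ge\ n^{-\gamma_K+o(1)},$$
*with equality if $K$ has order at least $s-q_0$. Moreover $\gamma_K\le\gamma^*$, with equality if and only if $Q$ is affine on $[0,1/2]$.*

The bias of the plug-in is governed by the $L^1$ norm of the derivative, and its variance by the $L^2$ norm. When $Q$ is curved, these norms are carried by different parts of the derivative, and one bandwidth cannot serve both.

### 4.2 Integrated Functionals at All Levels of Smoothness

Below the threshold of Theorem 1, the second derivative can matter. The exponent can still be found for integrals against an arbitrary Borel probability measure $\nu$. For $p>1$, the lower Rényi dimension of $\nu$ is
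$$D_p=\liminf_{j\to\infty}\frac{-\log_2\sum_I\nu(I)^p}{j(p-1)},$$
where $I$ runs over the dyadic cubes of side $2^{-j}$. Put $Q_\nu(y)=y\,(d-D_{p(y)})$, with $Q_\nu(0)=0$.

This is the growth exponent of the $L^{p(y)}$ norm of the histogram of $\nu$. Hence $Q_\nu$ is nondecreasing and $0\le Q_\nu(y)\le dy$. Since $\nu$ is positive, its histograms and its smoothings by a nonnegative kernel have comparable norms. So $Q_\nu$ is the positive part of the spectrum of $f\mapsto\int f\,d\nu$.

**Theorem 3:** *Assume A1 with $4<\delta\le\infty$, and A2 with any $s>0$. Let $\Phi[f]=\int\Psi(f(x))\,\nu(dx)$, where $\Psi\in C^5(0,\infty)$, $\Psi'(1)\ne0$ and $\Psi''(1)\ne0$. Then $\gamma^*$ is the supremum of the $\gamma\in[0,1/2]$ for which both*
$$e_1(\gamma)\equiv Q_\nu(\kappa\gamma)-s(1-2\gamma)<0$$
*and*
$$e_2(\gamma)\equiv Q_\nu\big((\kappa-\tfrac12)\gamma\big)+\tfrac12d\gamma-2s(1-\gamma)<0 .$$

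For Lebesgue measure this gives $\min\{1/2,\,4s/(4s+d)\}$. With independent data, that is the exponent of Bickel and Ritov [1988], Birgé and Massart [1995] and Kerkyacharian and Picard [1996]. For a point mass and independent data it is the exponent of Stone [1980]. The proof extends the multiresolution estimators of Kerkyacharian and Picard and of Tchetgen, Li, Robins and van der Vaart [2008], by also splitting $\nu$ according to its local mass.

## 5. Examples and Applications

**Example 1: Pointwise Estimation.** For a derivative of $f$ of order $q<s$ at a point, $Q(y)=q+dy$. Hence $\gamma^*=(s-q)/(2s+\kappa d)$. Dependence acts as an increase of the dimension from $d$ to $d(1+1/\delta)$.

**Example 2: Rough but Evenly Spread.** Let $d=1$ and $\varphi=\sum_j2^{jq}\cos(2\pi2^jx)$, with $0<q<s$. Then $Q\equiv q$, and $\gamma^*=(s-q)/(2s)$ for every $\delta>1$. The functional is irregular, yet dependence does not affect its exponent.

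**Example 3: Counterfactual Means.** Write an observation as $(x,z)$, where the covariate $x$ has dimension $d-1$. Let $u$ be a bounded function that is not almost everywhere constant, and let $r_f(x)=E_f[u(z)\mid x]$. As in the policy analysis of Stock [1989], consider $\Phi[f]=\int r_f\,d\nu$ for a given covariate distribution $\nu$.

A3(0) holds, with
$$\varphi[f]=\frac{u(z)-r_f(x)}{\int f(x,z')\,dz'}\ \nu(dx)\,dz.$$
This measure is dominated by $C\nu(dx)\,dz$, and at $f=1$ it is the product of $\nu$ and a fixed nonzero function of $z$. Smoothing with a product kernel shows that $\max(Q,0)=Q_\nu$, computed in dimension $d-1$. For $s\ge\kappa d/2$ and every $\nu$, the optimal exponent therefore solves
$$\gamma=\frac{s}{2s+\kappa\,(d-1-D_p)},\qquad p=\frac1{1-\kappa\gamma}.$$
For independent data and a smooth measure on a submanifold, all the $D_p$ agree and this is the exponent of Chen and Gao [2025]. In general, the relevant dimension is selected by the rate itself.

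**Example 4: A Binomial Measure.** Let $\nu$ be the stationary law of $Z_{t+1}=(Z_t+\epsilon_t)/2$, where the $\epsilon_t$ are independent Bernoulli variables with mean $\alpha\notin\{0,1/2,1\}$. Let $\Phi[f]=\int f\,d\nu$, with independent data. Here
$$Q_\nu(y)=y+(1-y)\log_2\big\{\alpha^{p(y)}+(1-\alpha)^{p(y)}\big\},$$
which is strictly convex. Thus $\gamma^*=1-1/p$, where $p\in(1,2)$ solves
$$\alpha^p+(1-\alpha)^p=2^{\,s(2-p)-(p-1)} .$$

The scaling is regular. Since $\hat\nu(2\xi)=\hat\nu(\xi)$, the value $\Delta_j\nu(x)$ is the average of $\Delta_{j+1}\nu$ at $x/2$ and $(x+1)/2$. So $\|\Delta_j\nu\|_p$ is nondecreasing in $j$. For $p=1$ it is bounded and eventually positive, so the limit defining $q_0$ exists and is zero. The Fejér kernel gives $\sum_{|\xi|\le2^j}|\hat\nu(\xi)|^2\ge c2^{2jQ_\nu(1/2)}$, which together with monotonicity gives the limit at $p=2$.

By Theorem 2, the kernel exponent is $s/(2s+1-D_2)$, which is strictly smaller than $\gamma^*$.

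**Example 5: Two Ordinary Singularities.** Let $d=6$ and $s=2$, with independent data. Let $\Phi$ be the joint density at a point plus the slope of a univariate marginal density at a point. Then $Q(y)=\max\{6y,\,1+y\}$, so $\gamma^*=1/5$ and $\gamma_K=1/8$. A common bandwidth can thus fail even for sums of Dirac terms.

## 6. Conclusions

Above a sharp smoothness threshold, the derivative of a functional determines its optimal exponent, for independent and for polynomially mixing data. It does so through a convex function. The height of this function measures irregularity, its slope measures sensitivity to dependence, and its curvature measures the cost of using a single bandwidth.

The results concern exponents and, for affine functionals, risks up to logarithms. They assume that the smoothness class is known, and they do not give limit distributions. Theorem 3 leaves the range $1<\delta\le4$ open.

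## References

Aït-Sahalia, Y. [1994], "The Delta Method for Nonparametric Kernel Functionals," working paper, University of Chicago.

Bennett, C. and R. Sharpley [1988], *Interpolation of Operators*, Academic Press.

Bickel, P. J. and Y. Ritov [1988], "Estimating Integrated Squared Density Derivatives," *Sankhyā A*, 50, 381–393.

Birgé, L. and P. Massart [1995], "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Chen, X. and W. Y. Gao [2025], "Semiparametric Learning of Integral Functionals on Submanifolds," working paper.

Chen, X., Z. Liao and Y. Sun [2014], "Sieve Inference on Possibly Misspecified Semi-nonparametric Time Series Models," *Journal of Econometrics*, 178, 639–658.

Deb, N. and D. Mukherjee [2024], "Trade-off Between Dependence and Complexity for Nonparametric Learning," arXiv:2401.08978.

Donoho, D. L. and R. C. Liu [1991], "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19, 633–667.

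Donoho, D. L. and M. G. Low [1992], "Renormalization Exponents and Optimal Pointwise Rates of Convergence," *Annals of Statistics*, 20, 944–970.

Doukhan, P., P. Massart and E. Rio [1994], "The Functional Central Limit Theorem for Strongly Mixing Processes," *Annales de l'Institut Henri Poincaré B*, 30, 63–82.

Frisch, U. and G. Parisi [1985], "On the Singularity Structure of Fully Developed Turbulence," in *Turbulence and Predictability in Geophysical Fluid Dynamics and Climate Dynamics*, North-Holland.

Goldstein, L. and K. Messer [1992], "Optimal Plug-in Estimators for Nonparametric Functional Estimation," *Annals of Statistics*, 20, 1306–1328.

Jaffard, S. [2000], "On the Frisch–Parisi Conjecture," *Journal de Mathématiques Pures et Appliquées*, 79, 525–552.

Kerkyacharian, G. and D. Picard [1996], "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *Annals of Statistics*, 24, 485–507.

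Meyer, Y. [1992], *Wavelets and Operators*, Cambridge University Press.

Polyanskiy, Y. and Y. Wu [2019], "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Robinson, P. M. [1983], "Nonparametric Estimators for Time Series," *Journal of Time Series Analysis*, 4, 185–207.

Stock, J. H. [1989], "Nonparametric Policy Analysis," *Journal of the American Statistical Association*, 84, 567–575.

Stone, C. J. [1980], "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

Tchetgen, E., L. Li, J. Robins and A. van der Vaart [2008], "Minimax Estimation of the Integral of a Power of a Density," *Statistics and Probability Letters*, 78, 3307–3311.

Triebel, H. [2006], *Theory of Function Spaces III*, Birkhäuser.

Viennet, G. [1997], "Inequalities for Absolutely Regular Sequences: Application to Density Estimation," *Probability Theory and Related Fields*, 107, 467–492.

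## Appendix

Constants do not depend on $n$, on the level or cell, or on the process. Lebesgue measure is written $|\cdot|$. Three standard facts are used.

1. The wavelet $\psi_{jk}$ is bounded by $C2^{jd/2}$ and supported in a ball of radius $C2^{-j}$. At each level the supports have bounded overlap.
2. For $0<q<s+1$ and $p=p(y)$, the norms $\sup_j2^{-jq}\|\Delta_j\varphi\|_p$ and $\sup_j2^{-jq}2^{jd(y-1/2)}\|(\varphi_{jk})_k\|_{\ell^p}$ are equivalent (Meyer [1992], Triebel [2006]).
3. The joint law of $G$ blocks separated by gaps of length $\ell$ is within total variation $(G-1)\beta_\ell$ of the product of their laws. For our sample splits this tends to zero uniformly, so the blocks may be treated as independent in statements about probabilities.

For a derivative $\varphi[f]$ and a cell $(j,N)$, let $t$ be the $N$th largest of the $|\varphi_{jk}|$. Define the weight and the volume of the cell by
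$$W=Nt\,2^{-jd/2},\qquad v=N2^{-jd}.$$
There are at most $(j+1)d$ cells at level $j$, and
$$\max_NWv^{-y}\le2^{jd(y-1/2)}\|(\varphi_{jk})_k\|_{\ell^{p(y)}}\le\sum_NWv^{-y}.$$
By A3, $W\le C2^{jm}$. Fact 2 then gives, for $0<q<s+1$:

- **(W1)** If $Q(y)<q$, then $Wv^{-y}\le C2^{jq}$ for all $f\in\mathcal F$ and all cells.
- **(W2)** If $Q(y)>q$, then for infinitely many $j$, some $f\in\mathcal F$ has a cell at level $j$ with $Wv^{-y}\ge2^{jq}$.

**Lemma 1 (Variance):** *For each process satisfying A1–A2, there is a function $w\ge0$ with $\int_Aw\le C|A|^{1-1/\delta}$ for all Borel sets $A$, such that the average of any bounded $g$ over $\ell$ consecutive observations has variance at most $\ell^{-1}\int g^2w$.*

*Proof.* Viennet [1997] shows that this variance is at most $4\ell^{-1}E[\sum_{k\ge0}b_k(X_1)g(X_1)^2]$. The functions $b_k$ do not depend on $g$, and satisfy $0\le b_k\le1$ and $Eb_k(X_1)\le\beta_k$, with $\beta_0=1$. Take $w=4f\sum_kb_k$. Then
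$$\int_Aw\le C\sum_k\min(|A|,\beta_k)\le C|A|^{1-1/\delta}.\qquad∎$$

**Lemma 2 (Pilot):** *With probability tending to one uniformly, $\|\tilde f-f\|_m\le C(\log n/n)^{(s-m)/(2s+\kappa d)}$.*

*Proof.* By Lemma 1, a block average of $\psi_{jk}$ has variance at most $CG2^{jd/\delta}/n$. By the Chebyshev and Hoeffding inequalities, the median of $G$ independent such averages is within $C(G2^{jd/\delta}/n)^{1/2}$ of $f_{jk}$, except with probability $e^{-G/8}\le n^{-2}$. There are $O(n)$ estimated coefficients. So, with probability tending to one, the error before passing to the net is at most
$$C\sum_j2^{jm}\min\big\{2^{-js},\,(G/n)^{1/2}2^{j\kappa d/2}\big\}+Cn^{-(s-m)/d},$$
which has the stated order. Passing to the net at most doubles the error and adds $1/n$. ∎

The next lemma supplies all the minimax lower bounds. Its processes linger in a small set, as do the Markov chains used by Doukhan, Massart and Rio [1994] to show that their moment condition is sharp. Case (b) uses the random signs of Birgé and Massart [1995]. Put $c_0=\min(b,B/2,1/2)$.

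**Lemma 3 (Indistinguishable Processes):** *Let $f^0\in\mathcal F$ and $0<v\le C$. Let $H$ be a random function that vanishes off a fixed set $S$ with $0<|S|\le Cv$, and satisfies $|H|\le c_0$ and $f^0+H\in\mathcal F$. Suppose that one of the following holds:*

*(a) $H$ is nonrandom, $|H|\le Cu$ with $u\le1$, and $n\le Cu^{-2}v^{-\kappa}$.*

*(b) $H$ is a sum of at most $v2^{jd}$ fixed orthogonal functions with independent fair signs, each has squared $L^2$ norm at most $C2^{-j(2s+d)}$, and $n\le C2^{j(2s+d/2)}v^{1/2-\kappa}$.*

*Suppose also that $|\Phi[f^0+H]-\Phi[f^0]|\ge D$ with probability at least $1/2$. Then every estimator errs by at least $D/2$, with probability at least a constant $c>0$, under some process satisfying A1–A2.*

*Proof.* Put $T=|S|^{-1/\delta}\ge1$ and $\pi=c_0|S|$. Take a Poisson process on the real line with rate $-T^{-1}\log(1-\pi)\le2\pi/T$. Given $H$, attach to its points independent marks with density $(1+H/c_0)1_S/|S|$.

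If $(i-T,i]$ contains a point, let $X_i$ be the mark of the latest one. Otherwise draw $X_i$ independently from the density $(f^0-c_01_S)/(1-\pi)$. The sequence is stationary, with marginal density $f^0+H$.

For $k\ge T$, the variables $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ are independent. For $k<T$, deleting the points in $(k-T,0]$ makes the second family independent of the first, and changes it with probability at most $\pi$. Thus $\beta_k\le2\pi=2c_0T^{-\delta}\le Bk^{-\delta}$. If $\delta=\infty$, then $T=1$ and the sequence is independent.

The sample is a function of the marked points in $(1-T,n]$ and of variables whose law does not involve $H$. Let $\Lambda$ be the expected number of these points. Their likelihood ratio against $H=0$ is $\prod(1+H(\text{mark})/c_0)$. Since $\int H=0$, the ratio averaged over $H$ has second moment
$$V=E\exp\Big(\lambda\int HH'\Big),\qquad \lambda=\frac{\Lambda}{c_0^2|S|}\le C(nv^{1/\delta}+1),$$
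where $H'$ is an independent copy of $H$.

In case (a), $\log V\le C\lambda u^2v\le C$. In case (b), the inequality $\cosh x\le e^{x^2/2}$ gives $\log V\le C\lambda^2v2^{-j(4s+d)}\le C$.

Let $\alpha$ be the worst-case probability of an error of at least $D/2$. The event $\{|\hat\Phi-\Phi[f^0]|\ge D/2\}$ has probability at most $\alpha$ under $H=0$, and at least $(1-\alpha)/2$ under the mixture. By Cauchy–Schwarz, $(1-\alpha)/2\le(V\alpha)^{1/2}$. Hence $\alpha\ge1/(16V)$. ∎

### Proof of Theorem 1

**(i), upper bound.** Condition on the pilot. The function $\varphi_c$ is bounded by $CW/v$ and supported on a set of measure at most $Cv$. By Lemma 1, the standard deviation of $\mathbb P_n\varphi_c$ is at most $Cn^{-1/2}Wv^{-\kappa/2}$. Also $\tau_c\le L2^{-js}W$.

The sum in (2) therefore estimates $\langle\varphi[\tilde f],f-\tilde f\rangle$ with root mean squared error at most
$$C\sum_cW\min\big\{2^{-js},\,n^{-1/2}v^{-\kappa/2}\big\}\ \le\ Cn^{-\gamma}\sum_c2^{-js(1-2\gamma)}\,Wv^{-\kappa\gamma}, \tag{3}$$
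for any $\gamma\in[0,1/2]$.

If $\gamma<\gamma_Q$, choose $q$ with $\max\{Q(\kappa\gamma),0\}<q<s(1-2\gamma)$. By (W1), the last sum in (3) is bounded, uniformly in the pilot. By A3 and Lemma 2, the Taylor remainder is $O_p((\log n/n)^{\bar\gamma})$. It is zero if $\Phi$ is affine. In the other cases $\gamma<\bar\gamma$, because $s\ge2m+\kappa d/2$ is equivalent to $\bar\gamma\ge1/2$. So $\gamma$ is attained.

**(i), lower bound.** There is nothing to prove if $\gamma_Q=1/2$. Otherwise it suffices to consider $\gamma_Q<\gamma\le1/2$, with $\gamma\le\bar\gamma$ if $\Phi$ is not affine. By (W2), for some $\eta>0$ and infinitely many $j$, some $f\in\mathcal F$ has a cell $(j,N)$ with
$$Wv^{-\kappa\gamma}\ge2^{j\{s(1-2\gamma)+\eta\}}.$$

Put $n=\lceil2^{2js}v^{-\kappa}\rceil$, which tends to infinity with $j$. Let $H=a_j\sum\operatorname{sign}(\varphi_{jk})\psi_{jk}$, summed over the $N$ largest coefficients of $\varphi[f]$ at level $j$. Then $|H|\le C2^{-js}$, the support of $H$ has measure at most $Cv$, and
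$$\langle\varphi[f],H\rangle\ge L2^{-js}W\ge L2^{j\eta}n^{-\gamma}. \tag{4}$$

Let $f_j=\sum_kf_{jk}\psi_{jk}$, and put $f^0=(1-\epsilon)(f-f_j)+\epsilon$ with $\epsilon=C'2^{-js}$. For a large enough constant $C'$ and all large $j$, both $f^0$ and $f^0+H$ belong to $\mathcal F$. Both are within $C2^{-j(s-m)}$ of $f$ in $\|\cdot\|_m$.

Since $v\ge2^{-jd}$, we have $n\le C2^{j(2s+\kappa d)}$. The two Taylor remainders at $f$ are therefore $O(n^{-\bar\gamma})$, or zero in the affine case. By (4),
$$\Phi[f^0+H]-\Phi[f^0]\ge c2^{j\eta}n^{-\gamma}.$$
Lemma 3(a), with $u=2^{-js}$, shows that $\gamma$ is not attainable.

**(ii)** No pilot is involved, so (3) bounds the unconditional risk. This proves the first claim.

Let $\omega_n$ be the supremum of the terms in the left-hand sum of (3). For any cell, put $u=\min\{2^{-js},n^{-1/2}v^{-\kappa/2}\}$. Apply Lemma 3(a) with $f^0=1$ and $H=cu2^{-jd/2}\sum\operatorname{sign}(\varphi_{jk})\psi_{jk}$, summed over the $N$ largest coefficients, with $c$ small. Since $\langle\varphi,H\rangle\ge cuW$, the minimax risk is at least $c\,\omega_n$.

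Some coefficient of $\varphi$ is nonzero, so $\omega_n\ge cn^{-1/2}$. Since $W\le C2^{jm}$ and $m<s$, the levels $j>C\log n$ contribute $O(1/n)$ to the sum. The remaining levels contain $O(\log^2n)$ cells. This proves the second claim.

**(iii)** Let $\theta=2\max(s-2m,0)/\kappa$, so that $0\le\theta<d$. Put $N_j=\lceil2^{j(d-\theta)}\rceil$ and
$$\Phi[f]=\sum_j\frac{2^{j(2m+d)}}{N_j}\sum_{k\le N_j}f_{jk}^2 .$$
The associated bilinear form is bounded by $\|h\|_m\|h'\|_m$, so A3(m) holds.

At level $j$, the derivative has at most $N_j$ nonzero coefficients, each bounded by $C2^{j(2m-s+d/2)}/N_j$. Hence $Q(y)\le\max\{0,\,2m-s+\theta y\}$. It follows that $\gamma_Q=1/2$ if $s\ge2m$, and $\gamma_Q\ge(s-m)/s$ if $s<2m$.

Apply Lemma 3(b), for large $j$, with $f^0=1$, $H=a_j\sum_{k\le N_j}\pm\psi_{jk}$ and $v=N_j2^{-jd}$. The functional changes by $L^22^{-2j(s-m)}$, so
$$\gamma^*\le\frac{2(s-m)}{2s+d/2+\theta(\kappa-1/2)} .$$
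If $s\ge2m$, the denominator equals $4(s-m)+(d-\theta)/2$, so the bound is below $1/2$. If $s<2m$, the bound is $4(s-m)/(4s+d)<(s-m)/s$. ∎

### Proof of Theorem 2

Normalize $\varphi$ to have mean zero. Up to a constant, the plug-in is the sample average of $K_h*\varphi$.

At $f=1$ its variance is $n^{-1}\sum_{\xi\ne0}|\hat K(h\xi)|^2|\hat\varphi(\xi)|^2$. This is at least $cn^{-1}\|\Delta_j\varphi\|_2^2$ whenever $2^j\le c/h$. By regular scaling, the standard deviation is at least $n^{-1/2}h^{-q_1+o(1)}$ as $h\to0$.

For the bias, let $R=K_h*\varphi-\varphi$. For small $c$, the density $1+c2^{-js}\Delta_j\operatorname{sign}(\Delta_jR)$ belongs to $\mathcal F$, and the bias at this density is $c2^{-js}\|\Delta_jR\|_1$.

If $2^j\ge C/h$, the convolution kernel of $K_h*(\Delta_{j-1}+\Delta_j+\Delta_{j+1})$ has $L^1$ norm at most $1/2$, because $K$ is a Schwartz function. Then $\|\Delta_jR\|_1\ge\|\Delta_j\varphi\|_1/2$. So the worst-case bias is at least $h^{s-q_0+o(1)}$ as $h\to0$, and is bounded away from zero if $h$ is. Balancing the two bounds gives the lower bound $n^{-\gamma_K+o(1)}$.

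Now let $K$ have order $r\ge s-q_0$. Uniformly on $\mathcal F$, the bias is at most
$$C\sum_j2^{-js}\min\{1,(2^jh)^r\}\,\|\Delta_j\varphi\|_1\le h^{s-q_0+o(1)}.$$
The standard deviation is at most $Cn^{-1/2}\|K_h*\varphi\|_2\le n^{-1/2}h^{-q_1+o(1)}$. This gives equality.

Finally, $\gamma_K\in(0,1/2)$ solves $q_0+2\gamma(q_1-q_0)=s(1-2\gamma)$. This is (1) with $Q$ replaced by its chord over $[0,1/2]$. A convex function either equals its chord or lies strictly below it at every interior point. The last claim follows from Theorem 1. ∎

### Proof of Theorem 3

For $p=p(y)$, put $M_j(y)=2^{jdy}\{\sum_I\nu(I)^p\}^{1/p}$, summing over the cubes of level $j$. Then $M_j(y)\ge1$ and $\limsup_jj^{-1}\log_2M_j(y)=Q_\nu(y)$. Both $e_1$ and $e_2$ are strictly increasing.

**Lower bound.** As $\|H\|_\infty\to0$,
$$\Phi[1+H]-\Phi[1]=\Psi'(1)\int H\,d\nu+\big\{\tfrac12\Psi''(1)+o(1)\big\}\int H^2d\nu . \tag{5}$$

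Suppose first that $e_1(\gamma)>0$. Construct $H$ and $n$ as in (4), for the affine functional $\int f\,d\nu$. Replace $H$ by $-H$ if necessary, so that the two terms of (5) have the same sign. The functional then changes by at least $c2^{j\eta}n^{-\gamma}$. By Lemma 3(a) with $f^0=1$, $\gamma$ is not attainable.

Suppose next that $e_2(\gamma)>0$, and put $y=(\kappa-1/2)\gamma$. Rank the cubes of level $j$ by mass and group the ranks dyadically, as for (W2). For some $\eta>0$ and infinitely many $j$, this gives $v2^{jd}$ cubes whose total mass $M$ satisfies
$$Mv^{-y}\ge2^{j\{2s(1-\gamma)-d\gamma/2+\eta\}}.$$
Among these cubes, keep one class of indices modulo 4 in each coordinate, chosen to carry mass at least $4^{-d}M$.

Let $\zeta$ be a smooth function supported in $(-1,2)^d$, equal to one on $[0,1]^d$, with integral zero. Its rescaled copies $\zeta_I$ on the retained cubes have disjoint supports. For small $c$, the function $H=c2^{-js}\sum_I\pm\zeta_I$ satisfies $1+H\in\mathcal F$ and $\int H^2d\nu\ge c'2^{-2js}M$.

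By symmetry of the signs, the terms of (5) do not have opposite signs with probability at least $1/2$. With $n=\lceil2^{j(2s+d/2)}v^{1/2-\kappa}\rceil$, we have $2^{-2js}M\ge2^{j\eta}n^{-\gamma}$. By Lemma 3(b), $\gamma$ is not attainable.

**Upper bound.** Fix $0<\gamma\le1/2$ with $e_1(\gamma)<0$ and $e_2(\gamma)<0$.

*Step 1: reduction to polynomials.* Take the pilot with $m=0$, and expand $\Psi(f(x))$ to order four around $\tilde f(x)$. By Lemma 2, the remainder is $O_p((\log n/n)^{5s/(2s+\kappa d)})$. It is negligible, because $e_2(\gamma)<0$ and $\kappa<5/4$ give
$$\gamma<\frac{4s}{4s+d}<\frac{5s}{2s+\kappa d}.$$

Rewrite the Taylor polynomial in powers of $f-1=\sum_jf_j$. It remains to estimate $\int g\,(f-1)^k\,d\nu$ for $1\le k\le4$, where $g$ is uniformly bounded and known given the pilot.

Cut the last two thirds of the sample into eight equal blocks and keep the even ones. Let $\mathbb P^{(1)},\dots,\mathbb P^{(4)}$ be their empirical measures. Put $E_j(x,z)=\sum_l\psi_{jl}(x)\psi_{jl}(z)$. Then $\hat f^{(i)}_j(x)=\mathbb P^{(i)}E_j(x,\cdot)$ is unbiased for $f_j(x)$.

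*Step 2: cells.* For each $x$ and $j$, let $t_j(x)$ be the smallest of the numbers $2^{-jd},2^{1-jd},\dots,1$ that is at least the $\nu$-mass of the level-$j$ cube containing $x$.

A cell $c$ now consists of levels $j_1,\dots,j_k$ and a value of $(t_{j_1}(x),\dots,t_{j_k}(x))$. Let $\nu_c$ be the restriction of $\nu$ to the corresponding set of $x$, and let $M$ be its mass. Cells with $M=0$ are discarded. The target is $\sum_cU_c$, where
$$U_c=\int g\prod_if_{j_i}\,d\nu_c,\qquad |U_c|\le\tau_c\equiv CM2^{-s\sum_ij_i}.$$
Estimate it by $\sum_c[Y_c]_{\tau_c}$, where $Y_c=\int g\prod_i\hat f^{(i)}_{j_i}\,d\nu_c$.

*Step 3: variance of a cell.* Let $P$ be the marginal law. Then $Y_c-U_c=\sum_AY_A$, summed over the nonempty $A\subset\{1,\dots,k\}$. Here $Y_A$ is obtained by applying $\bigotimes_{i\in A}(\mathbb P^{(i)}-P)$ to
$$\Gamma_A(z)=\int g(x)\prod_{i\in A}E_{j_i}(x,z_i)\prod_{i\notin A}f_{j_i}(x)\,\nu_c(dx).$$

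Fix $A$. Let $r$ be its cardinality and $j=\max_{i\in A}j_i$. Let $t$ be the value of $t_j$ on the cell, and put $v=M/(t2^{jd})\le1$. Applying Lemma 1 to each of the independent blocks in turn gives
$$EY_A^2\le Cn^{-r}\int \Gamma_A(z)^2\prod_{i\in A}w(z_i)\,dz_i .$$

Let $V_z=\{x:|x-z_i|\le C2^{-j_i}\text{ for all } i\in A\}$. This set meets a bounded number of level-$j$ cubes, so $\nu_c(V_z)\le Ct$. Therefore
$$\Gamma_A(z)^2\le Ct\,\nu_c(V_z)\prod_{i\in A}2^{2j_id}\prod_{i\notin A}2^{-2sj_i}.$$

Let $\rho$ be the level-$j$ histogram of $\nu_c$, so that $0\le\rho\le t2^{jd}$ and $\int\rho=M$. Let $\mathcal Mw$ be the Hardy–Littlewood maximal function of $w$. For $i\in A$, the average of $w$ over a ball of radius $C2^{-j_i}$ around $x$ is at most $C\mathcal Mw(x')$, for every $x'$ in the level-$j$ cube of $x$. By Fubini,
$$\int\nu_c(V_z)\prod_{i\in A}w(z_i)\,dz_i\le C\prod_{i\in A}2^{-j_id}\int\rho\,(\mathcal Mw)^r .$$

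The decreasing rearrangement of $\mathcal Mw$ at $u$ is at most $Cu^{-1}\sup_{|S|=u}\int_Sw$ (Bennett and Sharpley [1988], Chapter 3, Theorem 3.8). By Lemma 1 this is at most $Cu^{-1/\delta}$. Since $r\le4<\delta$,
$$\int\rho\,(\mathcal Mw)^r\le Ct2^{jd}\int_0^vu^{-r/\delta}du\le CMv^{-r/\delta}.$$
Combining these bounds, and using $t=M/(v2^{jd})$,
$$EY_A^2\le C\tau_c^2\ n^{-r}\,2^{-jd}\,v^{-1-r/\delta}\prod_{i\in A}2^{j_i(2s+d)} . \tag{6}$$

*Step 4: summation.* The root mean squared error of $[Y_c]_{\tau_c}$ is at most $\sum_A\min\{2\tau_c,(EY_A^2)^{1/2}\}$. Bound each minimum by the geometric mean with weight $2\gamma/r\le1$ on its second entry. By (6), the result is at most
$$Cn^{-\gamma}\,Mv^{-y_r}\,2^{-jd\gamma/r}\prod_{i\in A}2^{j_i\sigma}\prod_{i\notin A}2^{-sj_i}, \tag{7}$$
where $y_r=\gamma(1/r+1/\delta)$ and $\sigma=\gamma(2s+d)/r-s$.

With $p=p(y_r)$,
$$Mv^{-y_r}=\big\{M(t2^{jd})^{p-1}\big\}^{1/p}\le2M_j(y_r).$$
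If $t=2^{-jd}$, this holds because $M\le1$. Otherwise it holds because every level-$j$ cube meeting the cell has $\nu$-mass greater than $t/2$.

Also $\prod_{i\in A}2^{j_i\sigma}\le2^{j\max(\sigma,r\sigma)}$. So, apart from $n^{-\gamma}$ and the product over $i\notin A$, the exponent of $2^j$ in (7) is at most
$$Q_\nu(y_r)-d\gamma/r+\max(\sigma,r\sigma),$$
up to an arbitrarily small error. This number is negative:

- If $r=1$ or $\sigma\le0$, it equals $Q_\nu(y_r)+2s\gamma/r-s\le e_1(\gamma)<0$.
- If $r\ge2$ and $\sigma>0$, it equals $r\{Q_\nu(y_r)/r+d\gamma(r-1)/r^2+2s\gamma/r-s\}$. Each term in the braces is nonincreasing in $r\ge2$, so it is at most $re_2(\gamma)/2<0$.

Thus (7) is at most $Cn^{-\gamma}2^{-\eta J}$ for some $\eta>0$, where $J=\max_ij_i$. There are $O((1+J)^{2k})$ cells with a given $J$. Summing over the cells gives a root mean squared error $O(n^{-\gamma})$, conditionally on the pilot and uniformly in it. Hence $\gamma$ is attainable. ∎
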